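# Admissible Uncertainty Sets for Robust Portfolio Selection in a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the long-only robust maximum risk-adjusted return problem in a Gaussian factor model with $n\ge4$ assets and $m\ge2$ factors. The mean returns and factor loadings are estimated by regression, and the factor and residual covariances are known. We ask which uncertainty sets give an *admissible* portfolio, that is, one that no other rule matches in every market and beats in some. We show that the portfolio is inadmissible whenever the set allows errors in the loadings and is smooth or polyhedral. This covers Lu's joint ellipsoid and Goldfarb and Iyengar's separable set at every confidence level. For an arbitrary compact set that allows errors in the means only, admissibility forces the robust correction to be a linear term plus a multiple $\kappa$ of the residual risk penalty. There is an explicit $\tau>0$ such that every $\kappa>\tau$ is admissible and, if $n\ge 2m+3$, every $\kappa<\tau$ is inadmissible. In particular, the classical portfolio is inadmissible when $n\ge2m+3$. The proofs do not construct the dominating rules.

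**Key words:** Robust optimization, portfolio selection, factor model, uncertainty set, admissibility.

**MSC 2020 subject classification.** Primary: 91G10; secondary: 90C17, 62C15.

## 1 Introduction

The mean-variance model of Markowitz [11] requires the means and covariances of asset returns, and its solution is sensitive to errors in their estimates. Robust portfolio selection responds by optimizing against the worst parameters in an uncertainty set. For a factor model, Goldfarb and Iyengar [7] built a "separable" set from the regression estimates of the mean vector $\mu$ and the loading matrix $V$. Lu [10] replaced it by a "joint" ellipsoid with a prescribed confidence level, reformulated the robust maximum risk-adjusted return (RAR) problem as a cone program, and reported better performance in experiments.

Lu's comparison raises the question of which uncertainty sets use the data well. No rule is best in all markets. However, one can require that a rule be *admissible*: no other rule should have an expected out-of-sample RAR that is at least as high for every $(\mu,V)$ and higher for some.

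Following Stein [17], Jorion [8] and Kan and Zhou [9] used shrinkage to improve plug-in portfolios when short sales are allowed. The connections between robustness, norm penalties and shrinkage are discussed in [5, 6, 15]. Davarnia and Cornuéjols [4] studied admissibility for optimization problems with an estimated linear term. The closest work to ours is that of Basu, Nguyen and Sun [1]. They proved that the plug-in solution is admissible for linear objectives over compact sets, and for a known spherical quadratic term over balls and over boxes of dimension at most four. Thus compact constraints can remove Stein's effect, and results with unrestricted short sales do not decide the long-only case. The results in [1] do not treat robust counterparts or an estimated quadratic term. Optimality results for robust decisions such as [18] concern a different criterion, namely the value that can be certified.

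In this paper, we study admissibility in the model of [7, 10]. We assume that $n\ge4$, $m\ge2$, the risk aversion $\theta$ is positive, and the covariance matrices $F$ and $D$ are known and positive definite. The uncertainty set is the estimate plus a fixed compact set containing zero. We prove the following.

i) If the set allows errors in $V$ and is smooth (in the sense of Section 2) or is a polytope, the robust portfolio is inadmissible (Theorem 4.3). In particular, the portfolios of Lu and of Goldfarb and Iyengar are inadmissible.

ii) Suppose the set allows errors in $\mu$ only, with no regularity assumption. If the robust portfolio is admissible, then the set lowers the mean return of a portfolio $\phi$ by exactly $\kappa\theta\phi^TD\phi$ plus a linear term, for some $\kappa\ge0$ (Theorem 5.4).

iii) Let $\tau=\operatorname{tr}(FG^{-1})$, where $G$ is the centered Gram matrix of the observed factors. The sets in ii) give admissible portfolios when $\kappa>\tau$ (Theorem 2.2). If $n\ge2m+3$, they give inadmissible portfolios when $\kappa<\tau$ (Theorem 5.5).

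Within these classes, therefore, admissible robust portfolios exist, but they all come from one quadratic penalty. The classical, separable and joint portfolios are all inadmissible at the dimensions used in [10]. The sufficiency in iii) is a standard conjugate prior calculation, and the contribution lies in the necessary conditions.

The usual approach to such conditions is to show that an admissible rule is a generalized Bayes rule [2, 3]. With bounded actions, however, the approximating posteriors can escape to infinity while their decisions converge. We avoid passing to a limiting prior. The data at which an asset enters the portfolio form a saddle-shaped set, because its mean is compared with a product of loadings. This shape gives neighborhoods in which the approximating priors have controlled growth. There we use analytic continuation to show that the robust choices from different subsets of assets must nearly optimize one common quadratic function. That requirement is very restrictive.

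Section 2 describes the model and constructs admissible robust portfolios. Section 3 develops the continuation argument. Sections 4 and 5 treat sets with and without loading uncertainty, respectively. Section 6 contains concluding remarks.

## 2 Factor model and admissible portfolios

We observe the asset returns
$$r^t=\mu+V^Tf^t+\epsilon^t,\qquad t=1,\dots,p,$$
and the factor returns $f^t\sim\mathcal N(0,F)$. The residuals $\epsilon^t\sim\mathcal N(0,D)$ are independent of each other and of the factors. The matrices $F\succ0$ and $D=\operatorname{diag}(d)\succ0$ are known, while $\mu\in\Re^n$ and $V\in\Re^{m\times n}$ are unknown and unrestricted. As in regression analysis, we condition on the observed factors. We denote their average by $\bar f$ and assume that
$$G=\sum_t(f^t-\bar f)(f^t-\bar f)^T\succ0 .$$
**Throughout the paper, $n\ge4$, $m\ge2$ and $\theta>0$.**

Let $e$ be the all-one vector, let $e_i$ be the coordinate vectors, and let $\Phi=\{\phi\ge0:e^T\phi=1\}$. The RAR of $\phi\in\Phi$ is
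$$\mathrm{RAR}(\phi;\mu,V)=\mu^T\phi-\theta\phi^T(V^TFV+D)\phi .$$
A *rule* assigns a portfolio to the data. One rule *dominates* another if its expected RAR is at least as large for all $(\mu,V)$ and larger for some. A rule is *admissible* if no rule dominates it. The least-squares estimate $(\bar\mu,\bar V)$ is sufficient and the RAR is concave in $\phi$. Hence it is enough to consider nonrandomized competitors that depend on this estimate alone.

Let $\mathcal U\subset\Re^n\times\Re^{m\times n}$ be a compact set that contains $0$ and does not depend on the asset returns. Its *robust portfolio* is
$$\delta=\arg\max_{\phi\in\Phi}\ \min_{(\xi,W)\in\mathcal U}\mathrm{RAR}(\phi;\bar\mu+\xi,\bar V+W). \tag{1}$$
The classical portfolio corresponds to $\mathcal U=\{0\}$. Lu's set is a full-dimensional ellipsoid. Goldfarb and Iyengar's set has the form
$$\{(\xi,W):\ |\xi_i|\le\gamma_i,\ W_i^TGW_i\le\rho_i^2,\ i=1,\dots,n\},\qquad\gamma_i,\rho_i>0. \tag{2}$$
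The dependence of these two sets on the residual sample variances is handled in Corollary 4.4.

We say that $\mathcal U$ has *loading uncertainty* if $W\ne0$ for some $(\xi,W)\in\mathcal U$. We call $\mathcal U$ *smooth* if, for some $R$, the function
$$\Gamma_0(z,\phi)=\max_{(\xi,W)\in\mathcal U}\{\theta(z+W\phi)^TF(z+W\phi)-\xi^T\phi\}$$
on $\{|z|>R\}\times\Phi$ has a $C^\infty$ extension to a neighborhood of that set in $\Re^m\times\operatorname{aff}\Phi$.

**Lemma 2.1** *Full-dimensional ellipsoids and the sets (2) are smooth.*

*Proof.* For an ellipsoid, $(\xi^T\phi,W\phi)$ ranges over a full-dimensional ellipsoid in $\Re^{m+1}$ that depends smoothly on $\phi$. For (2), $\xi$ contributes $\gamma^T\phi$, and $w=W\phi$ ranges over $\{w^TGw\le(\rho^T\phi)^2\}$.

In both cases, $(\Gamma_0-\theta z^TFz)/|z|$ is a maximum over a smoothly varying ellipsoid. The objective is the nonzero linear function $2\theta(z/|z|)^TFw$ plus $|z|^{-1}$ times a smooth function. The linear function has a unique maximizer, which is nondegenerate on the boundary. The implicit function theorem and compactness give the conclusion. ■

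We next simplify the notation. Put
$$\alpha_i=(\mu_i+\bar f^TV_i)/\theta,\qquad v_i=F^{1/2}V_i+F^{-1/2}\bar f/(2\theta),$$
and define $a_i,z_i$ in the same way from $(\bar\mu,\bar V)$. Write $x=(\alpha,v)$ and $y=(a,Z)$, where $v$ and $Z$ have columns $v_i$ and $z_i$. By standard regression theory, the variables
$$a_i\sim\mathcal N(\alpha_i,d_i\lambda_0),\qquad z_i\sim\mathcal N(v_i,d_i\Lambda)$$
are independent, where $\lambda_0=1/(p\theta^2)$ and $\Lambda=F^{1/2}G^{-1}F^{1/2}$. After a rotation, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Note that $\tau=\operatorname{tr}\Lambda$.

On $\Phi$, the RAR divided by $\theta$ differs by a constant from
$$U(\phi,x)=\alpha^T\phi-|v\phi|^2-\phi^TD\phi .$$
Thus $\delta(y)$ maximizes $a^T\phi-\Gamma(Z\phi,\phi)$, where
$$\Gamma(z,\phi)=\phi^TD\phi+\max_{(\xi,W)\in\mathcal U'}\{|z+W\phi|^2-\xi^T\phi\} \tag{3}$$
and $\mathcal U'$ is the image of $\mathcal U$ under the linear part of the change of variables. The function $\Gamma$ is strongly convex jointly in $(z,\phi)$. It is smooth for large $|z|$ when $\mathcal U$ is smooth.

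If there is no loading uncertainty, then
$$\Gamma(z,\phi)=|z|^2+K(\phi),\qquad K(\phi)=\phi^TD\phi+\sigma(\phi)/\theta,\qquad \sigma(\phi)=\max_{(\xi,0)\in\mathcal U}(-\xi^T\phi). \tag{4}$$

**Theorem 2.2** *Suppose that $\mathcal U$ has no loading uncertainty and that, for some $l\in\Re^n$,*
$$\sigma(\phi)=\kappa\theta\,\phi^TD\phi+l^T\phi\qquad(\phi\in\Phi). \tag{5}$$
*If $\kappa>\tau$, then the robust portfolio is admissible.*

*Proof.* Let $s$ be the positive root of
$$(1+\kappa)s^2=1+s\tau. \tag{6}$$
Since $\kappa>\tau$, we have $s<1$. Choose independent proper Gaussian priors such that the posterior mean of $\alpha_i$ is $s^2(a_i-l_i/\theta)$ and the posterior law of $v_i$ is $\mathcal N(sz_i,sd_i\Lambda)$. The posterior mean of $U(\phi,x)$ is
$$s^2\big[(a-l/\theta)^T\phi-|Z\phi|^2\big]-(1+s\tau)\phi^TD\phi .$$
By (6), this is $s^2$ times the robust objective. Hence $\delta$ is the almost everywhere unique Bayes rule for a proper prior with finite expected utility, and so it is admissible. ■

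For example, (5) holds with $l=0$ if $\xi$ ranges over the convex hull of $0$ and the piece of paraboloid $\{\kappa\theta[(\psi^TD\psi)e-2D\psi]:\psi\in\Phi\}$. Problem (1) is then a convex quadratic program.

## 3 Consequences of admissibility

In this section we assume that $\delta$ is admissible. The letters $c,C$ denote positive constants that may change from line to line.

Let $\langle x,y\rangle_*=\sum_i(\alpha_ia_i/\lambda_0+v_i^T\Lambda^{-1}z_i)/d_i$, with norm $\|\cdot\|_*$. Let $\gamma(y)\propto\exp(-\|y\|_*^2/2)$ be the density of $y$ when $x=0$. For a finitely supported positive measure $\pi$, put
$$M(y)=\int\exp\big(\langle x,y\rangle_*-\|x\|_*^2/2\big)\,d\pi(x).$$
Then $\log M$ is convex with at most linear growth, $M$ is entire, and $|M(y+iy')|\le M(y)$.

The posterior mean of $U$ is $b(y)^T\phi-\phi^TQ(y)\phi$, where
$$b=\mathrm E[\alpha\mid y],\qquad Q=D+\mathrm E[v^Tv\mid y]\succeq D .$$
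The entries of $Mb$ and $MQ$ are fixed linear combinations of $M$ and its derivatives. Let $\hat\delta(y)$ maximize this posterior mean over $\Phi$. The next lemma is a form of Stein's necessary condition [16].

**Lemma 3.1** *For each $\varepsilon>0$ there is a finitely supported $\pi$ such that*
$$M\ge1,\qquad\int|\delta-\hat\delta|^2M\gamma\,dy\le C\varepsilon. \tag{7}$$

*Proof.* The rules form a weakly compact convex subset of $L^2(\gamma)$. The gain
$$g_x(\delta')=\mathrm E_x[U(\delta'(y),x)-U(\delta(y),x)]$$
is concave and weakly upper semicontinuous. By admissibility and compactness, there are $x_1,\dots,x_k$ such that no rule satisfies $g_0\ge\varepsilon$ and $g_{x_j}\ge0$ for all $j$.

The vectors lying componentwise below some $(g_0,g_{x_1},\dots,g_{x_k})(\delta')$ form a closed convex set. Strict separation from $(\varepsilon,0,\dots,0)$ gives weights $\pi_j\ge0$ with
$$\pi_0g_0(\delta')+\sum_j\pi_jg_{x_j}(\delta')<\pi_0\varepsilon\quad\text{for all }\delta'.$$
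Taking $\delta'=\delta$ shows that $\pi_0>0$, so we may set $\pi_0=1$. Let $\pi$ put these weights on $0,x_1,\dots,x_k$. Then $M\ge1$. Taking $\delta'=\hat\delta$ and using $Q\succeq D$ gives (7). ■

We also need a classical estimate for holomorphic functions.

**Lemma 3.2** *Let $\Omega\subset\mathbb C^N$ be open and convex with $B(0,1)\subset\Omega\subset B(0,2)$, and let $0<\varrho<1$. Suppose that $f$ is holomorphic with $|f|\le1$ on $\Omega$, and that $|f|\le\eta\le1$ on a real ball of radius $r\le1$ in $\varrho\Omega$. Then $|f|\le\eta^{c/\log(2/r)}$ on $\varrho\Omega$, where $c$ depends only on $N$ and $\varrho$.*

*Proof.* Shrink $r$ by a constant factor. Apply the two-constants theorem [14] to a disc slit along a real segment, one variable at a time. This gives $|f|\le\eta^c$ on a polydisc of radius $r$. Hadamard's three-circles theorem on complex lines through its center gives the stated bound on a ball of radius $(1-\varrho)/4$. A bounded number of further three-circles steps reaches any point of $\varrho\Omega$. ■

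From now on, $\varepsilon$ runs through a sequence tending to zero and $\pi$ is given by Lemma 3.1. We suppress the index of the sequence. Constants do not depend on it.

A *window* is a sequence of numbers $L\ge3$ and ellipsoids $\mathcal B$ with centers $y^\circ$, such that $|y^\circ|\le CL$, the semi-axes of $\mathcal B$ lie in $[L^{-C},C]$, and
$$\log(M\gamma)(y^\circ)\ge cL^{1+c}-C,\qquad M\le e^{CL}M(y^\circ)\ \text{ on }\mathcal B. \tag{8}$$
The numbers $L$ may be bounded or unbounded.

A quantity $q$ is *moderate* if $|q|\le\exp(CL\log^CL)$ for some $C$. It is *negligible*, written $q\approx0$, if
$$\frac{\log(1/|q|)}{L\log^CL}\to\infty\quad\text{for every }C .$$
Negligible quantities tend to zero. They remain negligible when multiplied by moderate quantities or raised to the power $c/\log L$.

An estimate holds *in the window* if it holds uniformly on $y^\circ+\varrho(\mathcal B-y^\circ)$ for every fixed $\varrho<1$. All points used below lie in such a smaller ellipsoid. The *complex window* is obtained by replacing the real unit ball by the complex one in the parametrization of $\mathcal B$. A *small ball* is a real ball in the window with radius at least $L^{-C}$.

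Put $N_0=M/M(y^\circ)$. Log-convexity and the symmetry of $\mathcal B$ give $N_0\ge e^{-CL}$ on $\mathcal B$. By Cauchy's estimates, every derivative of $N_0$ is moderate in the complex window. Hence $b$, $Q$ and their derivatives are moderate in the real window.

For a set $I$ of assets, let $\Phi_I$ be the corresponding face of $\Phi$. Let $\delta^I(y)$ maximize the robust objective over $\Phi_I$, and let $\hat\delta^I(y)$ maximize the posterior mean of $U$ over $\operatorname{aff}\Phi_I$. A portfolio is *firmly supported on $I$* if its weights are at least $L^{-C}$ on $I$ and zero elsewhere. We call $I$ *accessible at $y$* if $\delta$ is firmly supported on $I$ throughout a small ball whose center differs from $y$ only in the coordinates $a_j$, $j\notin I$.

**Lemma 3.3** *The following statements hold in any window.*

*(a) A holomorphic function that is moderate in the complex window and negligible on a small ball is negligible in the complex window, together with each of its derivatives.*

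*(b) If $\delta(y)$ is firmly supported on $I$, then $\delta(y)\approx\hat\delta^I(y)$.*

*(c) Suppose that, on a small ball, $\delta$ is firmly supported on $I$ and is invariant under translations in a subspace $\mathcal S$. Then $\hat\delta^I(y)\approx\hat\delta^I(y')$ for all $y,y'$ in the window with $y-y'\in\mathcal S$.*

*(d) If $I$ is accessible at $y$, then $\delta^I(y)\approx\hat\delta^I(y)$.*

*Proof.* Part (a) follows from Lemma 3.2, rescaling and Cauchy's estimates.

For (b), note that $\gamma\ge e^{-CL}\gamma(y^\circ)$ on $\mathcal B$. Thus (7) and (8) give $\int_{\mathcal B}|\delta-\hat\delta|^2dy\approx0$. Both rules maximize uniformly strongly concave functions whose values are Lipschitz in $y$ with moderate constants. They are therefore $1/2$-Hölder with moderate constants, and so $\delta\approx\hat\delta$ in the window. It follows that $\hat\delta(y)$ has positive weights on $I$, and the posterior objective has zero derivative there in all directions parallel to $\Phi_I$. These derivatives are then negligible at $\delta(y)$. Since $Q\succeq D$, (b) follows.

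For (c), Cramer's rule gives $\hat\delta^I=P/\Delta$, where $P$ and $\Delta$ are polynomials in the entries of $N_0b$ and $N_0Q$, and $1/\Delta$ is moderate at real points. Consider
$$P(y)\Delta(y')-P(y')\Delta(y)$$
on the space $\{(y,y'):y-y'\in\mathcal S\}$. By (b), it is negligible on a real ball of radius $L^{-C}$ in that space. Lemma 3.2 in that space gives (c).

Finally, $\delta^I$ does not depend on $a_j$ for $j\notin I$, and $\delta=\delta^I$ wherever $\delta\in\Phi_I$. Thus (d) follows from (b) and (c). ■

For $i,j\in I$ and $u=e_i-e_j$, the optimality conditions give
$$r_u^T\hat\delta^I=0,\qquad\text{where } r_u=(b^Tu)e-2Qu\ \text{ and }\ r_u^Tu\le-2u^TDu. \tag{9}$$
The vector $r_u$ does not depend on $I$. Consequently, if $I_1,\dots,I_k\subset\{1,\dots,k\}$ all contain $\{1,2\}$ and are accessible at $y$, then, viewing the portfolios as vectors in $\Re^k$,
$$\det\big(\delta^{I_1}(y),\dots,\delta^{I_k}(y)\big)\approx0. \tag{10}$$

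The next lemma produces windows.

**Lemma 3.4** *Let $\mathcal W$ be a nonempty set of data points. Let $h:\mathcal W\to[3,\infty)$ be continuous, with compact sublevel sets and $|y|\le Ch(y)^3$. Suppose that each $y\in\mathcal W$ is the center of an ellipsoid $\mathcal B(y)$ with semi-axes in $[h(y)^{-C},C]$. Suppose also that every point of $\mathcal B(y)$ is the midpoint of two points of $\mathcal W$ at which $h\le h(y)+C$. Then there is a window with $y^\circ\in\mathcal W$ and $\mathcal B=\mathcal B(y^\circ)$.*

*Proof.* Let $y^\circ$ maximize $\log M-h^7$ on $\mathcal W$, and put $L=h(y^\circ)^6$. Since $M\ge1$, we have $\log M(y^\circ)\ge L^{7/6}-C$. Also $\log\gamma(y^\circ)\ge-CL$, so the first part of (8) holds. At points of $\mathcal W$ with $h\le h(y^\circ)+C$, maximality gives $\log M\le\log M(y^\circ)+CL$. By convexity, the same bound holds at their midpoints. ■

## 4 Uncertainty sets with loading uncertainty

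We first show that windows exist on saddle-shaped manifolds.

**Lemma 4.1** *Assume that $\delta$ is admissible. Near a point $y^*$, let $\mathcal W$ be a smooth graph $(a_j)_{j\in J}=\chi(y')$, where $y'$ denotes the remaining coordinates. Suppose that there is a smooth map $Y(s,k)\in\mathcal W$, $k\in\Re^J$, that is affine in $k$ and satisfies $Y(0,0)=y^*$. Suppose that each $\partial_s\partial_{k_j}Y(0,0)$ is a nonzero vector along the $a_j$-axis. Then there are windows consisting of balls whose centers lie on $\mathcal W$ in any prescribed neighborhood of $y^*$.*

*Proof.* Let $q(\xi)=\frac12\chi''(\xi,\xi)$, evaluated at $y^*$. Differentiate the equation of the graph twice along $Y$. This shows that $q(\partial_sY'+\sum_jk_j\partial_{k_j}Y')$ is an invertible affine function of $k$. Hence $q$ has a zero at which its derivative is onto.

For $y$ near $y^*$ and small $s>0$, the map
$$\xi\mapsto\frac{\chi(y'+s\xi)+\chi(y'-s\xi)-2\chi(y')}{2s^2}$$
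is $C^1$-close to $q$ near that zero. Its image therefore contains a fixed ball about $0$. It follows that any point near $y^*$ within distance $cs^2$ of $\mathcal W$ is the midpoint of two points of $\mathcal W$ within distance $Cs$ of it.

Now restrict $\mathcal W$ to $|y-y^*|<\eta$, with $\eta$ small. Lemma 3.4 applies with $h=3\eta/(\eta-|y-y^*|)$ and balls of radius $ch^{-4}$, for $c$ small enough. ■

We will use the theorem of Maschke, Pick and Berwald in the following form, which is the case of graphs of the cubic form theorem in [12] (see also [13]).

**Lemma 4.2** *Let $f$ be $C^\infty$ with positive definite Hessian on a connected open subset of $\Re^N$, $N\ge2$. If $f_{ijk}=\ell_if_{jk}+\ell_jf_{ik}+\ell_kf_{ij}$ for some covector field $\ell$, then the graph of $f$ lies in a quadric.*

**Theorem 4.3** *Suppose that $\mathcal U$ has loading uncertainty and is either smooth or a polytope. Then its robust portfolio is inadmissible.*

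*Proof.* Assume that $\delta$ is admissible. Number the assets so that $W_1\neq0$ for some element of $\mathcal U'$. Write $\zeta_j=z_j-z_1$ and $\phi(t)=(1-t)e_1+te_2$.

The recession function of $\Gamma(z,\phi(t))-|z|^2$, as a function of $z$, is $2\max_Wz^TW\phi(t)$. It is nonnegative, and it is nonzero for all but at most one $t$. Hence
$$z\mapsto\Gamma(z,\phi(t))-|z|^2\ \text{ is not affine outside any ball, for all but at most one }t. \tag{11}$$

*Case 1: $\mathcal U$ is smooth.* Fix $z^*$ of large norm and $t^*\in(0,1)$. Let $\Gamma''$ and $\Gamma'''$ be the derivatives at $(z^*,\phi(t^*))$. Orthogonality in this case refers to the positive definite form $\Gamma''$. Put $\mathcal T=\Re^m\times\Re(e_2-e_1)$. We claim that
$$\Gamma'''(\xi_2,\xi_3,\xi_4)=0 \tag{12}$$
for pairwise orthogonal vectors $\xi_2\in\Re^m\times\{e_2-e_1\}$ and $\xi_j\in(0,e_j-e_1)+\mathcal T$, $j=3,4$.

Suppose that (12) fails. Choose $\zeta_2^*,\zeta^*_3,\zeta_4^*$ so that $(\zeta^*_2,e_2-e_1)=\xi_2$ and $(\zeta^*_j,e_j-e_1)\in\xi_j+\Re\xi_2$ for $j=3,4$. Consider the data defined by
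$$z_1=z-t\zeta_2,\qquad a_j-a_1=\Gamma'(z,\phi(t))\,(\zeta_j,e_j-e_1),\quad j=2,3,4, \tag{13}$$
with $(z,t,\zeta_2,\zeta_3,\zeta_4)$ near the chosen values. The other coordinates are free near fixed values, with $a_j$ so low for $j\ge5$ that those assets are not held nearby. Denote the base point by $y^*$.

At these data $\delta=\phi(t)$, and assets 3 and 4 are on the verge of entering. By strong convexity in $t$, the data form a smooth graph $\mathcal W$ of $(a_3,a_4)$ over the other coordinates. Fix $q\neq0$ in $\Re^m$, and vary $z=z^*+sq$ and $\zeta_j=\zeta_j^*+k_jq$ for $j=3,4$. The mixed derivative in $(s,k_j)$ changes only $a_j$, by $q^T\Gamma_{zz}q>0$. Lemma 4.1 gives a window centered on $\mathcal W$ as close to $y^*$ as we wish.

For $y\in\mathcal W$, raise both $a_3$ and $a_4$ by a small $s>0$, and call the result $y^s$. Consider $\delta^I(y^s)$ for
$$I=\{1,2\},\ \{1,2,3\},\ \{1,2,4\},\ \{1,2,3,4\}.$$
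These four points lie on the surface $\phi_2=\psi(\phi_3,\phi_4)$ defined by optimality in the direction $e_2-e_1$. At $y=y^*$, implicit differentiation gives
$$\partial_3\partial_4\psi(0)=-\Gamma'''(\xi_2,\xi_3,\xi_4)/\Gamma''(\xi_2,\xi_2)\ne0 .$$
After $\phi_2$ is eliminated, the Hessian of the cost at $y^*$ is $(\Gamma''(\xi_i,\xi_j))_{i,j=3,4}$, which is diagonal. By the implicit function theorem, the four points have $(\phi_3,\phi_4)$-coordinates
$$(0,0),\quad(\beta_3,0),\quad(0,\beta_4),\quad(\beta_3',\beta_4').$$
Each of $\beta_j/s$ and $\beta_j'/s$ is smooth and positive near $(y,s)=(y^*,0)$, and the two agree at that point.

Up to sign, the determinant of the four portfolios is
$$\beta_3\beta_4[\psi(\beta_3',\beta_4')-\psi(0)]-\beta_3'\beta_4[\psi(\beta_3,0)-\psi(0)]-\beta_3\beta_4'[\psi(0,\beta_4)-\psi(0)].$$
The linear part of $\psi$ cancels. After division by $s^4$, the expression therefore tends to a nonzero multiple of $\partial_3\partial_4\psi(0)$ as $(y,s)\to(y^*,0)$. Its absolute value is thus at least $cs^4$ nearby.

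Take $y=y^\circ$, and let $s$ be a small fixed fraction of the radius of the window. Each of the four sets is accessible at $y^s$, since lowering $a_3$ or $a_4$ by $Cs$ removes that asset. As $s\ge L^{-C}$, this contradicts (10) and proves (12).

Next let $\xi_2,\xi_3,\xi_4$ be nonzero orthogonal vectors in $\mathcal T$, with $\xi_2$ as above. Add $s(0,e_j-e_1)$ to $\xi_j$ for $j=3,4$. Orthogonality can be restored by adding $O(s)$ multiples of $\xi_2$ and $\xi_3$. Apply (12) after rescaling, and let $s\to0$. By homogeneity and continuity, $\Gamma'''$ vanishes on every orthogonal triple in $\mathcal T$.

A symmetric cubic tensor is the sum of a traceless tensor and one of the form in Lemma 4.2. The second summand vanishes on orthogonal triples. The traceless tensors that vanish on all such triples form a subspace invariant under the orthogonal group. Since $\dim\mathcal T=m+1\ge3$, this subspace omits the harmonic cubic $x_1x_2x_3$. It is zero by the irreducibility of the space of harmonic cubics.

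Lemma 4.2 therefore applies to $f(z,t)=\Gamma(z,\phi(t))$ on the connected set $\{|z|>R\}\times(0,1)$. It gives a nontrivial identity
$$A_0f^2+A_1(z,t)f+A_2(z,t)=0,$$
where $A_i$ is a polynomial of degree at most $i$. Since $f=|z|^2+O(|z|)$, we have $A_0=0$, and $A_1$ is independent of $z$ and not identically zero. Thus, for all but at most one $t$, the function $f-|z|^2$ is a polynomial in $z$ of linear growth. This contradicts (11).

*Case 2: $\mathcal U$ is a polytope.* Now $f(z,t)=\Gamma(z,\phi(t))$ is the maximum of finitely many distinct polynomials, each equal to $|z|^2$ plus a function affine in $z$. On some open interval of $t$, they remain distinct as functions of $z$, and the list of those that attain the maximum on an open set of $z$ is constant. This holds because these conditions are semialgebraic in $t$.

By (11), the list has at least two members. Choose $(z^*,t^*)$ with $z^*$ in the relative interior of a facet between two of their regions. Near this point, $f=\max(f_1,f_2)$, with $f_1=f_2$ and $\nabla_z(f_2-f_1)\ne0$ at the point itself.

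Choose $\zeta_2^*$ so that $f_2-f_1$ has positive derivative in the direction $(\zeta_2^*,1)$. Put $z_1^*=z^*-t^*\zeta_2^*$, and take $a_j$ very low for $j\ge3$. For nearby $Z$, the function $t\mapsto f(z_1+t\zeta_2,t)$ has a kink at a point $t_0(Z)$. Both $t_0(Z)$ and the left derivative $\chi(Z)$ at the kink are smooth. Let $\mathcal W=\{a_2-a_1=\chi(Z)\}$.

Since $m\ge2$, there is $q\ne0$ perpendicular to $\nabla_z(f_2-f_1)$. Move the kink to $(z^*+sq,t^*)$ and put $\zeta_2=\zeta_2^*+kq$. The resulting data are affine in $k$, and the mixed derivative changes only $a_2$, by $2|q|^2$. Lemma 4.1 gives a window centered on $\mathcal W$.

Where $a_2-a_1>\chi$, we have $\delta=\phi(t_0(Z))$, which does not depend on $a_2$. Where $a_2-a_1<\chi$, we have $\partial\delta_2/\partial a_2\ge c$. This contradicts parts (b) and (c) of Lemma 3.3, with $I=\{1,2\}$ and $\mathcal S$ the $a_2$-axis. ■

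**Corollary 4.4** *The robust maximum RAR portfolios based on Lu's joint set and on Goldfarb and Iyengar's separable set are inadmissible for every confidence level in $(0,1)$.*

*Proof.* These sets depend on the vector $S$ of residual sample variances. It is independent of $y$, and its law does not involve $x$. Write the rule as $\delta(y,S)$. By strict concavity, it is dominated by $\mathrm E_S\delta(y,S)$ unless the two agree almost everywhere. In the latter case, Fubini's theorem shows that it agrees almost everywhere with $\delta(y,S_0)$ for some fixed $S_0>0$. That rule is inadmissible by Lemma 2.1 and Theorem 4.3. ■

## 5 Uncertainty sets for the mean returns

In this section, $\mathcal U$ is any compact set containing $0$ and having no loading uncertainty, so that (4) holds. The loadings are still unknown and estimated. Put
$$\zeta_i=z_i-z_1,\qquad\zeta=(\zeta_1,\dots,\zeta_n),\qquad a_i'=a_i-a_1-2z_1^T\zeta_i .$$
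Up to a constant, the robust objective is
$$a'^T\phi-|\zeta\phi|^2-K(\phi). \tag{14}$$

The level sets of $a'$ have an explicit midpoint property. Given $y$, a vector $a^0$ with $a^0_1=0$, and $0\ne q\in\Re^m$, put $k_i=(a_i'-a_i^0)/(2|q|^2)$. Then $y$ is the midpoint of the two points $y^\pm$ with coordinates
$$z_1\pm q,\qquad\zeta_i\pm k_iq,\qquad a_i\pm2q^T(\zeta_i+k_iz_1), \tag{15}$$
and both satisfy $a'=a^0$.

**Lemma 5.1** *Assume that $\delta$ is admissible. For any $\zeta^*$, $\eta>0$ and $R>0$, there is a window whose centers satisfy $a'=0$ and $|\zeta-\zeta^*|<\eta$, and whose semi-axes in the $a$-directions equal $R$.*

*Proof.* On the set of such centers, define
$$h=\max\{h_0,\ |a_1|^{1/3},\ |z_1|^{1/3},\ (\eta-|\zeta-\zeta^*|)^{-1}\},$$
where $h_0$ is a large constant. Give $\mathcal B(y)$ the semi-axes $R$ in $a$ and $h^{-4}$ in $Z$. Then $a'$ is bounded on $\mathcal B(y)$. In (15), take $a^0=0$ and $|q|=h^2$. This moves $z_1$ by $h^2$ and $\zeta$ by $O(h^{-2})$, so $h$ increases by at most a constant. Lemma 3.4 applies. ■

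**Lemma 5.2** *If $\delta$ is admissible, then $K$ is a quadratic polynomial on $\Phi$.*

*Proof.* *Step 1: an exact linear dependence.* Consider the $n$ sets
$$\{1,2\},\qquad\{1,2,j\}\ \ (j\ge3),\qquad\{1,\dots,n\}.$$
We claim that, whenever each of the corresponding $\delta^I$ has support $I$, these $n$ vectors are linearly dependent.

Let $(a'^*,\zeta^*)$ be such data. Apply Lemma 5.1 with $\eta$ small and $R$ large, and add $a'^*$ to the $a$-coordinates of $y^\circ$. The function (14) has a bounded Lipschitz constant there, so lowering $a_j$ by a constant removes asset $j$. Hence all $n$ sets are accessible. By (10) and continuity, the determinant vanishes at $(a'^*,\zeta)$ for some $\zeta$ with $|\zeta-\zeta^*|\le\eta$. Letting $\eta\to0$ proves the claim.

*Step 2: the derivative along an edge.* Use the coordinates $t=\phi_2$ and $w=(\phi_3,\dots,\phi_n)$. Define the continuous function
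$$\Psi(s,w)=\arg\min_{0\le t\le1-|w|_1}\{K(t,w)+t^2-st\}.$$
The function $\Psi(\cdot,0)$ runs from 0 to 1. Choose $s_0$ at which it lies in $(0,1)$ and is not locally constant. Choose $\eta>0$ so that the minimizer is interior whenever $|s-s_0|\le5\eta$ and $|w|_1\le\eta$.

Let $|s-s_0|\le3\eta$ and $|\beta|_\infty\le1$. Let $g$ have entries $g_j>1/\eta$, and let $w^*>0$ satisfy $g^Tw^*=1$. Put
$$\tilde K(t,w)=K(t,w)+(t+\beta^Tw)^2,\qquad\psi(w)=\Psi(s-2\beta^Tw,w).$$
Since $\psi(w^*)$ minimizes $\tilde K(t,w^*)-st$, the function $\tilde K$ has a subgradient of the form $(s,l)$ at $(\psi(w^*),w^*)$. Take orthonormal vectors $q,q'\in\Re^m$, and set
$$\zeta_2=q,\quad a_2'=s,\qquad\zeta_j=\beta_jq+Tg_jq',\quad a_j'=l_j+2T^2g_j\quad(j\ge3).$$
Up to a constant, (14) becomes
$$st+l^Tw-\tilde K(t,w)-T^2(g^Tw-1)^2 .$$
Its maximizer over $\Phi$ is $(\psi(w^*),w^*)$, and $\delta^{\{1,2\}}=(\psi(0),0)$. As $T\to\infty$, the point $\delta^{\{1,2,j\}}$ tends to $(\psi(e_j/g_j),e_j/g_j)$. Step 1 therefore gives
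$$\psi(w^*)=\sum_{j\ge3}g_jw^*_j\,\psi(e_j/g_j).$$
Thus $\psi$ is affine on $\{w>0:g^Tw=1\}$.

It follows that, near any point of $\{|s-s_0|<\eta,\ w>0,\ |w|_1<\eta\}$, the function $\Psi$ is affine in the directions $(-2\beta^T\Delta w,\Delta w)$ with $g^T\Delta w=0$. Since $n-2\ge2$, these directions fill an open set as $\beta$ and $g$ vary. The Hessian of a mollification of $\Psi$ then vanishes, so $\Psi$ is affine on this convex set and on its closure.

The coefficient of $s$ is nonzero by the choice of $s_0$. Solving $t=\Psi(s,w)$ for $s$ gives an affine selection of the subdifferential of $K+t^2$ in $t$. Hence $\partial_tK$ exists and is affine in a relative neighborhood of an interior point $\phi^*$ of the edge. With $u=e_2-e_1$, write this derivative as $l_u^T\phi$.

*Step 3: continuation to the whole simplex.* Put
$$\bar r_u=(a^Tu)e-2Z^TZu-l_u .$$
At $\zeta=0$, choose $a_2'$ so that $\delta^{\{1,2\}}=\phi^*$. Choose each $a_j'$, $j\geq3$, slightly above the value at which asset $j$ enters $\delta^{\{1,2,j\}}$. These $n-1$ portfolios lie near $\phi^*$ and so are orthogonal to $\bar r_u$. Together with $u$, they form a basis of $\Re^n$. These properties persist for nearby $(a',\zeta)$.

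Apply Lemma 5.1 with $\zeta^*=0$, $\eta$ small and $R$ large. By Lemma 3.3(d) and (9), the entire function
$$N_0\big[(\bar r_u^Tu)\,r_u-(r_u^Tu)\,\bar r_u\big] \tag{16}$$
has a negligible inner product with each vector of that basis on a small ball. It is therefore negligible on that ball, and hence in the window by Lemma 3.3(a).

Now let $\phi$ be any point of $\operatorname{ri}\Phi$, and let $l'$ be a subgradient of $K$ there. Change the $a$-coordinates of $y^\circ$ so that $a'$ equals $l'+2\zeta^T\zeta\phi$ modulo $e$. Since $K$ is Lipschitz near $\Phi$, this point lies in the window for $R$ large. At this point $\delta=\phi$, so $r_u^T\phi\approx0$. By (9) and (16),
$$l'^Tu-l_u^T\phi=\bar r_u^T\phi\approx0 .$$
The left side does not depend on $\varepsilon$, so it is zero. The same argument applies to every edge direction $u$. Thus $K$ has an affine gradient on $\operatorname{ri}\Phi$. ■

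Let $\mathcal H=\{u:e^Tu=0\}$, with inner product $\langle u,u'\rangle=u^TDu'$. Let $K_2$ be the symmetric bilinear form on $\mathcal H$ that gives the quadratic part of $K$. Define
$$z_u=Zu,\qquad X_u=\sum_iu_id_i\Lambda\nabla_{z_i},$$
$$\bar Q(u,u')=z_u^Tz_{u'}+K_2(u,u'),\qquad\mathcal Q(u,u')=X_u^TX_{u'}+\langle u,u'\rangle .$$
Applying $X_u$ to $M$ multiplies the integrand by $vu$. Hence $\mathcal Q(u,u')N_0=N_0\,u^TQu'$. The components satisfy
$$X_u^l\,z_{u'}^{l}=\lambda_l\langle u,u'\rangle,\qquad X_u^l\,z_{u'}^{l'}=0\quad(l\ne l'). \tag{17}$$
Also $\bar Q(u,u)\ge\langle u,u\rangle$ at real points, because $\sigma$ is convex.

The next lemma shows that the posterior risk matrix is nearly proportional to $\bar Q$.

**Lemma 5.3** *Assume that $\delta$ is admissible, and let $s_1>1$. There are centers $y^\circ$ with the following properties.*

*(a) For every large $R$, there is a window centered at $y^\circ$ with semi-axes $R$ in the coordinates $a$ and $\zeta$. In it there is a function $N_1$ with moderate derivatives such that*
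$$\mathcal Q(u,u')N_0\approx\bar Q(u,u')N_1\qquad(u,u'\in\mathcal H), \tag{18}$$
*together with all derivatives.*

*(b) Suppose that $u_1=0$, $Z^\circ u=0$, $u^TDu=1$ and $\xi^T\Lambda z_1^\circ=0$. Then*
$$\mathrm E[\exp(\xi^Tvu)\mid y^\circ]\le\exp(s_1\xi^T\Lambda\xi/2).$$

*Proof.* Let $a^0_i$ be the derivative of $K$ at $e_1$ in the direction $e_i-e_1$. Let $y^\circ$ maximize $\log M-P$ on $\mathcal W=\{a'=a^0\}$, where
$$P(y)=\tfrac12s_1\|y\|_*^2+|z_1|^4 .$$
Under the assumptions of (b), adding $\Lambda\xi(Du)^T$ to $Z^\circ$ keeps the point on $\mathcal W$. It increases $P$ by $s_1\xi^T\Lambda\xi/2$ and multiplies $M$ by the expectation in (b). This proves (b).

Put $h=h_0+|y^\circ|+|z_1^\circ|^2$, with $h_0$ a large constant, and $L=h^{3/2}$. Since $s_1>1$, we have $\log(M\gamma)(y^\circ)\ge ch^2-C$. Let $\mathcal B$ have semi-axes $R,R,R/h$ in the coordinates $a,\zeta,z_1$. On $\mathcal B$,
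$$|a'-a^0|\le Ch^{1/2},\qquad P\le P(y^\circ)+Ch .$$
In (15), choose $q\perp z_1$ with $|q|=h^{-1/4}$. Then $|y^\pm-y|\le Ch^{3/4}$, so the average of $P(y^+)$ and $P(y^-)$ is at most $P(y)+CL$. Maximality and the convexity of $\log M$ give (8). Thus $\mathcal B$ is a window.

Write $Q_{ij}$ and $\bar Q_{ij}$ for the two forms in the basis $e_i-e_1$, $i\ge2$. We have $cI\preceq\bar Q\preceq Ch^2I$. For distinct $i,j\ge2$, change $a_i^\circ$ and $a_j^\circ$ by $O(1/h)$ so that $\delta^{\{1,i,j\}}$ has weights $\phi_i=h^{-3}$ and $\phi_j=h^{-6}$. The weight of asset $i$ in $\delta^{\{1,i\}}$ is then
$$\phi_i+\bar Q_{ij}\phi_j/\bar Q_{ii}=h^{-3}(1+O(1/h)).$$
Both sets are accessible on a small ball about this point, since lowering any other $a_l$ by 1 removes asset $l$. Subtracting the two instances of (9) gives
$$N_0(Q_{ij}\bar Q_{ii}-\bar Q_{ij}Q_{ii})\approx0$$
on that ball, and hence in the window.

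Interchanging $i$ and $j$, we obtain $\bar Q_{ij}N_0(Q_{ii}\bar Q_{jj}-Q_{jj}\bar Q_{ii})\approx0$. The polynomial $\bar Q_{ij}$ equals $\zeta_i^T\zeta_j$ plus a constant. It has a mixed second difference equal to 1, so $|\bar Q_{ij}|\ge c$ on some small ball. Lemma 3.3(a) therefore allows us to cancel this factor.

Thus the entire functions $N_0(Q_{ij}\bar Q_{22}-\bar Q_{ij}Q_{22})$ are negligible, with their derivatives, for all $i,j\geq2$. This gives (18) with $N_1=N_0Q_{22}/\bar Q_{22}$. ■

**Theorem 5.4** *Let $\mathcal U$ have no loading uncertainty. If its robust portfolio is admissible, then (5) holds for some $\kappa\ge0$ and $l\in\Re^n$.*

*Proof.* Apply Lemma 5.3 with $s_1=2$. Orthogonality in this proof refers to $\langle\cdot,\cdot\rangle$.

Let $u\perp u'$ in $\mathcal H$. By (17), $\mathcal Q(u,u)$ commutes with multiplication by $\bar Q(u',u')$. The operators $\mathcal Q$ also commute with each other. Hence
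$$\bar Q(u',u')\,\mathcal Q(u,u)N_1\approx\mathcal Q(u,u)\mathcal Q(u',u')N_0\approx\bar Q(u,u)\,\mathcal Q(u',u')N_1. \tag{19}$$
Since $\dim\mathcal H\ge3$, any two vectors are orthogonal to a common nonzero vector. So $\mathcal Q(u,u)N_1/\bar Q(u,u)$ is independent of $u\neq0$, up to a negligible error. Call it $N_2$. By polarization, (18) holds with $(N_1,N_2)$ in place of $(N_0,N_1)$. Repeating the argument gives a further pair $(N_2,N_3)$.

Now let $u,u'$ be orthonormal. The middle term of (19) is at least $N_0$, since it equals $N_0$ times the posterior mean of $(1+|vu|^2)(1+|vu'|^2)$. Thus $N_2(y^\circ)$ is not negligible.

For $k=1,2$, commutativity gives
$$\mathcal Q(u,u)[\bar Q(u,u')N_k]\approx\mathcal Q(u,u')[\bar Q(u,u)N_k].$$
Expand both sides using (17). The terms containing $N_{k+1}$ cancel, and we obtain $JN_k\approx0$, where
$$J=z_{u'}^T\Lambda X_u-z_u^T\Lambda X_{u'} .$$
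The operator $J$ generates a rotation of each plane $(z_u^l,z_{u'}^l)$ with angular speed $\lambda_l^2$. Taking the commutator with $J$ twice therefore multiplies both $z_u^lz_{u'}^l$ and $X_u^lX_{u'}^l$ by $-4\lambda_l^4$.

Apply $\prod_l(J^2+4\lambda_l^4)$ to the relation
$$X_u^TX_{u'}N_1\approx\big(z_u^Tz_{u'}+K_2(u,u')\big)N_2 .$$
All terms except the last become negligible, so $K_2(u,u')N_2\approx0$. Hence $K_2(u,u')=0$ for every orthogonal pair. This means that $K_2=(1+\kappa)\langle\cdot,\cdot\rangle$ for some $\kappa$, and $\kappa\ge0$ because $\sigma$ is convex. ■

It remains to establish the threshold.

**Theorem 5.5** *Let $n\ge2m+3$, and let $\mathcal U$ have no loading uncertainty. If (5) holds with $0\le\kappa<\tau$, then the robust portfolio is inadmissible. In particular, the classical portfolio and the robust portfolios with a box for $\mu$ alone are inadmissible.*

*Proof.* Assume that $\delta$ is admissible. The positive root $s$ of (6) now exceeds 1. Apply Lemma 5.3 with $1<s_1<s$.

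The subspace $\{u\in\mathcal H:u_1=0,\ Z^\circ u=0\}$ has dimension at least $n-m-2\ge m+1$. Choose orthonormal vectors $u^1,\dots,u^{m+1}$ in it. Expectations below refer to the posterior at $y^\circ$.

We first bound the posterior moments. Let $u,u'$ be orthonormal vectors in this subspace. Evaluate (18) at $y^\circ$ for the pair $(u,u)$. Evaluate it also for the pair $(u,u')$, after applying $X_u^TX_{u'}$. Since $z_u=z_{u'}=0$ at $y^\circ$, we obtain
$$1+\mathrm E|vu|^2\approx(1+\kappa)N_1(y^\circ),\qquad\mathrm E\big[((vu)^Tvu')^2\big]\approx\operatorname{tr}(\Lambda^2)N_1(y^\circ). \tag{20}$$

Let $S$ be the Gram matrix of the $m+1$ random vectors $vu^j\in\Re^m$. It is singular, so $\operatorname{tr}S/(m+1)$ is at most the norm of its traceless part. The entries of that part are linear combinations of the products $(vu)^Tvu'$ for the pairs
$$(u^i,u^j)\quad\text{and}\quad\big((u^i+u^j)/\sqrt2,\ (u^i-u^j)/\sqrt2\big),\qquad i\ne j .$$
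Hence (20) gives $\mathrm E(\operatorname{tr}S)^2\le C(1+\mathrm E\operatorname{tr}S)$, and the fourth moments of the $vu^j$ are bounded. Along a subsequence, $(vu^1,vu^2)$ converges in law to a pair $(Y_1,Y_2)$, with uniformly integrable squares.

By (18) and Lemma 3.3(a), the entire function
$$\bar Q(u^2,u^2)\mathcal Q(u^1,u^1)N_0-\bar Q(u^1,u^1)\mathcal Q(u^2,u^2)N_0$$
is negligible in the complex window. Fix $\xi,\xi'\in\Re^m$, and evaluate this function at $a=a^\circ$ and
$$Z=Z^\circ+i\Lambda\xi(Du^1)^T+i\Lambda\xi'(Du^2)^T .$$
The column $z_1$ is unchanged, so this point lies in the complex window for $R$ large. In the limit,
$$\begin{aligned}&(1+\kappa-|\Lambda\xi'|^2)\,\mathrm E\big[(1+|Y_1|^2)e^{i\xi^TY_1+i\xi'^TY_2}\big]\\&\qquad=(1+\kappa-|\Lambda\xi|^2)\,\mathrm E\big[(1+|Y_2|^2)e^{i\xi^TY_1+i\xi'^TY_2}\big].\end{aligned} \tag{21}$$

Let $g(w)=\exp(-w^T\Lambda^{-1}w/(2s))$, the characteristic function of $\mathcal N(0,(s\Lambda)^{-1})$. By (6),
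$$\Big(1+\kappa+\sum_l\lambda_l^2\partial_l^2\Big)g(w)=s^{-2}(1+|w|^2)g(w).$$
Average (21) over $\xi'$ with this Gaussian law. Using (6) again, we find that the bounded $C^2$ function
$$\chi(\xi)=\mathrm E\big[(1+|Y_2|^2)g(Y_2)e^{i\xi^TY_1}\big]$$
satisfies
$$-\Delta\chi+s^2|\Lambda\xi|^2\chi=s\tau\chi .$$
The number $s\tau$ is the lowest eigenvalue of this harmonic oscillator, and it is simple. Pairing with the Hermite eigenfunctions shows that
$$\chi(\xi)=\chi(0)\exp(-s\,\xi^T\Lambda\xi/2),\qquad\chi(0)>0 .$$
Since $(1+|w|^2)g(w)$ is bounded, the law of $Y_1$ is at least a positive multiple of $\mathcal N(0,s\Lambda)$. Therefore
$$\mathrm E\exp(\xi^TY_1)\ge c\exp(s\,\xi^T\Lambda\xi/2)\qquad(\xi\in\Re^m). \tag{22}$$

On the other hand, since $m\ge2$, we can choose unit vectors perpendicular to $\Lambda z_1^\circ$ that converge along a further subsequence. For $\xi$ on the limiting line, Lemma 5.3(b) and Fatou's lemma give
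$$\mathrm E\exp(\xi^TY_1)\le\exp(s_1\xi^T\Lambda\xi/2).$$
As $s_1<s$, this contradicts (22) for large $|\xi|$.

Finally, the set $\{0\}$ and boxes for $\mu$ satisfy (5) with $\kappa=0<\tau$. ■

## 6 Concluding Remarks

Let $m\ge2$ and $n\ge2m+3$, and consider uncertainty sets that are smooth, polyhedral, or free of loading uncertainty. Our results decide the admissibility of all their robust portfolios, apart from the case $\kappa=\tau$ of (5). Outside that case, the portfolio is admissible exactly when the set has no loading uncertainty and satisfies (5) with $\kappa>\tau$.

The threshold has a direct interpretation. The quantity $\tau\phi^TD\phi$ is the expected factor variance of the estimation error $(\bar V-V)\phi$. An admissible robust model in these classes must charge for at least this much additional risk, and it must do so through a quadratic penalty.

Inadmissibility concerns expected out-of-sample RAR. It does not affect the worst-case guarantees of [7, 10], and it is consistent with the experiments in [10]. Our proofs give no lower bound on the size of the improvement, and they do not show that the portfolios of Theorem 2.2 are the dominating rules. Constructing such rules is the main question left open. We also do not settle the case $\kappa=\tau$, the values $\kappa<\tau$ when $n<2m+3$, models with one factor or unknown $D$, or sets with loading uncertainty that are neither smooth nor polyhedral.
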